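# Efficiency of Minimum-Entropy Regression under the Additive Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression by minimizing a kernel estimate of the Shannon entropy of the residuals, with one sample used both for fitting and for entropy estimation. Pronzato, Thierry and Wolsztynski asked in 2004 whether this method is adaptive, that is, asymptotically as accurate as maximum likelihood with a known noise density. For bounded smooth parametric models we prove that it is, for every noise density with finite Fisher information. No trimming, sample splitting, preliminary estimate or moment condition is needed. We also obtain fast oracle inequalities over arbitrary bounded classes, and efficiency on sieves of growing dimension.

## 1 Introduction

In regression with additive noise, the best loss function is determined by the noise density, which is rarely known. Stein (1956) observed that this ignorance may cost nothing asymptotically. Stone (1975), Bickel (1982) and Manski (1984) constructed *adaptive* estimators, which attain the known-density bound under finite Fisher information. Their constructions start from a preliminary $\sqrt n$-consistent estimate and take a Newton step with a truncated estimate of the score.

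A more direct method is to pick the regression function whose residuals have the smallest estimated entropy. In machine learning this is the *minimum error entropy* principle (Erdogmus & Principe, 2002). Pronzato et al. (2004) and Wolsztynski et al. (2005) proposed its Shannon version as a candidate for adaptive estimation. They related a two-step variant to the Stone–Bickel construction, and left open the adaptivity of the direct minimizer.

Later work gives partial answers. Yuan & De Gooijer (2007) derive efficiency and a Wilks property for a related kernel likelihood, and Yao & Zhao (2013) treat a kernel likelihood built from preliminary residuals; see also Ai (1997). Wang et al. (2023) study a kernel likelihood over neural networks. These analyses require regularity of the noise beyond finite Fisher information. The learning theory of Hu et al. (2013) and Fan et al. (2016) concerns Rényi's quadratic entropy, whose estimate reduces to a sum over pairs. Most recently, Kengne & Wade (2026) derived rates for deep networks under the Shannon criterion with a *known* noise density. They list the theory of the kernel-based criterion, and its efficiency, as open problems, with an emphasis on dependent data.

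We answer the question of Pronzato et al. under finite Fisher information alone, and address both problems of Kengne and Wade for independent observations. Our starting point comes from causal inference. Kpotufe et al. (2014) read the entropy of a residual as a measure of its dependence on the input, and control that entropy through the $L_2$ error of the regression. We use this dependence twice. It gives the criterion its curvature, and its smallness near the truth replaces sample splitting.

### 1.1 Minimum-Entropy Methods

The methods considered here have the following form.

> For each candidate $f$, compute the residuals $Y_i-f(X_i)$, form their kernel density estimate, and estimate their entropy from it. Return the candidate with the smallest value.

We cover both usual entropy estimates, integral and resubstitution (Beirlant et al., 1997), and a class of kernels containing the Gaussian. Section 3 gives the details.

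### 1.2 Towards Efficiency: Main Difficulties

In the terminology of Kpotufe et al., the procedure is *coupled*. Their analysis bounds the movement of the density estimate by a multiple of the regression error. That is enough to compare two entropies separated by a fixed gap.

Here the gap vanishes. Two parameters at distance $n^{-1/2}$ have residual entropies that differ by order $1/n$, while the entropy estimate typically has error at least $n^{-1/2}$. Under our assumptions the entropy can even be infinite. So we must show that the estimation errors at different candidates cancel almost exactly, uniformly over the candidates.

The density estimate is also unreliable in the tails, and the noise density need not have a second derivative. We therefore cannot expand the criterion around the true log-likelihood.

## 2 Preliminaries

### 2.1 Setup and Notation

We observe $n$ i.i.d. copies of $(X,Y)$, where
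$$Y=f^*(X)+\eta,\qquad \eta\text{ is independent of }X.$$
The function $f^*$ and all candidates are bounded by a constant $B\ge1$. We write $H$ for differential entropy, $I$ for mutual information, $P_n$ for the sample average, and $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$. A function $u$ of $x$ is identified with $u(X)$.

**Definition 1.** A **perturbation** is a function $g$ with $\mathbb Eg=0$ and $\|g\|_\infty\le4B$. Put $v(g)\triangleq\mathbb Eg^2$. The perturbation of a candidate $f$ is $g_f\triangleq f^*-f-\mathbb E(f^*-f)$.

The residual of $f$ equals $\eta+g_f$ up to a constant, and $v(g_f)=\operatorname{Var}(f-f^*)$. This is the natural loss, since the location of $\eta$ is unrestricted.

The next assumption is in force everywhere except in Theorem 2(b).

**Assumption 1 (Noise).** $\eta$ has an absolutely continuous density $p$ with $J\triangleq\int p'^2/p<\infty$.

Let $r_g$ be the density of $\eta+g$, and let $\psi_g\triangleq-r_g'/r_g$ and $\psi\triangleq-p'/p$. Put
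$$d_p(t)^2\triangleq\int\big(\sqrt{p(y-t)}-\sqrt{p(y)}\big)^2dy.$$
It is standard that $p$ is bounded, $p'$ is integrable and $\sqrt p\in W^{1,2}(\mathbb R)$. Moreover $d_p(t)^2\le Jt^2/4$, and $d_p(t)^2/t^2\to J/4>0$ as $t\to0$.

Constants $C,c$ may depend on $p$, $B$, the kernel and the model. Further dependence is shown by a subscript.

### 2.2 Standard Inequalities

Throughout, $m\ge2$.

**(F1)** Let $Z_i$ be independent and centered, with $|Z_i|\le\beta_i\le\beta$ and $\sigma^2=\frac1n\sum\mathbb EZ_i^2$. The inequalities of Hoeffding and Bernstein give
$$\Big\|\frac1n\sum Z_i\Big\|_m\le C\min\Big\{\Big(\frac1n\sum\beta_i^2\Big)^{1/2}\sqrt{\frac mn},\ \ \sigma\sqrt{\frac mn}+\frac{\beta m}n\Big\}.$$
In particular, $\|P_nZ\|_m\le C(\mathbb EZ+\beta m/n)$ if $0\le Z\le\beta$.

**(F2)** Let $Z\ge0$ be a function of independent variables, and let $Z_i'$ be its value after the $i$th variable is resampled. Suppose $\sum_i\mathbb E'(Z-Z_i')_+^2\le aZ$, where $\mathbb E'$ integrates over the new copies. Then
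$$\mathbb P(Z>\mathbb EZ+t)\le\exp\{-t^2/(4a\mathbb EZ+2at)\}$$
(Boucheron et al., 2003, Theorem 5). Hence $\|Z\|_m\le C(\mathbb EZ+am)$.

**(F3)** Let $Z$ be a continuous process on a subset of a ball of radius $\varrho$ in $\mathbb R^D$. Suppose $\|Z(\theta)-Z(\theta')\|_m\le\lambda|\theta-\theta'|$ for some $m\ge2D$. Then, for $0<\epsilon\le2$,
$$\Big\|\sup_{|\theta-\theta'|\le\epsilon\varrho}|Z(\theta)-Z(\theta')|\Big\|_m\le C\lambda\varrho\sqrt\epsilon .$$
This is Kolmogorov's chaining bound. The constant is absolute, because level $j$ of the chain involves at most $(C2^j)^D$ pairs at distance at most $C2^{-j}\varrho$.

## 3 Minimum-Entropy Procedures

### 3.1 Main Intuition

The excess entropy of a residual is its mutual information with the input. This is the identity behind Lemma 1 of Kpotufe et al. (2014). We need a form that remains valid when the entropies are infinite.

**Lemma 1.** For a perturbation $g$, let $\mathcal I(g)\triangleq I(X,\eta+g)$. This equals $H(\eta+g)-H(\eta)$ when both entropies are finite. In all cases,
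$$\mathcal I(g)=\int_0^1\mathbb E\big[\psi_{tg}(\eta+tg)\,g\big]\,dt.\tag{1}$$
There is also $\kappa=\kappa(p,B)>0$ such that, for an independent copy $X'$ of $X$,
$$\mathcal I(g)\ge\tfrac14\,\mathbb E\,d_p\big(g(X)-g(X')\big)^2\ge\kappa\,v(g).\tag{2}$$

*Proof.* The first claim follows from $H(\eta+g\mid X)=H(\eta)$.

For (1), write $r_t=r_{tg}$ and $c_t(y)=\mathbb E[g\,p(y-tg)]$. Then $\partial_tr_t=-c_t'$ and $|c_t|\le4Br_t$. Let $\gamma(a)=\epsilon\log\epsilon-(a+\epsilon)\log(a+\epsilon)$. Fubini's theorem and integration by parts give
$$\int\gamma(r_1)-\int\gamma(p)=-\int_0^1\!\!\int\frac{r_t'c_t}{r_t+\epsilon}\,dy\,dt .$$
As $\epsilon\downarrow0$, the right side tends to that of (1) by dominated convergence. By translation invariance, the left side equals
$$\mathbb E\int\ell\big(p(y-g)+\epsilon,\ r_1(y)+\epsilon\big)dy,\qquad \ell(a,b)=a\log(a/b)-a+b\ge0.$$
This integrand increases as $\epsilon$ decreases, so the limit is $\mathcal I(g)$.

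For (2), relative entropy dominates squared Hellinger distance, so $\mathcal I(g)\ge\mathbb E\int(\sqrt{p(y-g)}-\sqrt{r_1(y)})^2dy$. The triangle inequality gives the first bound. The second holds because $d_p(t)^2/t^2$ extends to a positive continuous function on $[-8B,8B]$. ∎

By (1), a difference of entropies depends only on scores. This suggests studying the gradient of an entropy estimate, and never its value.

### 3.2 Meta-Algorithm

**Assumption 2 (Kernel).** $K$ is a positive, even, twice continuously differentiable density, and
$$K+|K'|+|K''|+K'^2/K\le CL,\qquad L(z)\triangleq e^{-|z|}.$$

The Gaussian and logistic kernels qualify. Write $K_h(z)=K(z/h)/h$, and likewise $L_h$. For $e\in\mathbb R^n$, let $Q$ be the empirical measure of its coordinates, and let $q=Q*K_h$. The entropy estimate $H_n(e)$ is one of
$$-\int q\log q\quad\text{(integral)},\qquad\qquad-\frac1n\sum_i\log q(e_i)\quad\text{(resubstitution)}.$$

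> Given a class $\mathcal F$ and a bandwidth $h$, return any minimizer $\hat f$ over $\mathcal F$ of $H_n\big((Y_i-f(X_i))_{i\le n}\big)$.

For symmetric noise, Pronzato et al. apply $H_{2n}$ to the $2n$ values $\pm(Y_i-f(X_i))$, which also identifies an intercept. We call this the *symmetrized* procedure.

Both estimates are continuously differentiable, and are unchanged when a constant is added to all coordinates. Put $s_i(e)\triangleq n\,\partial H_n/\partial e_i$. Direct differentiation gives $s_i=S_Q(e_i)$, where, respectively,
$$S_Q(x)=-\int K_h(y-x)\frac{q'(y)}{q(y)}dy,\qquad S_Q(x)=-\frac{q'(x)}{q(x)}+\int\frac{K_h'(z-x)}{q(z)}Q(dz).\tag{3}$$
Such derivatives have been used as score estimates in independent component analysis (Pham, 2004).

**Definition 2.** Let
$$\tau_n(h)\triangleq\inf_{R\ge1}\Big\{\frac R{nh^3}+\frac{\mathbb P(|\eta|>R)}{h^2}\Big\}.$$
A sequence $h_n$ is **admissible** if $h_n\to0$ and $\tau_n(h_n)\to0$.

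For bounded noise, a sequence $h_n\to0$ is admissible exactly when $nh_n^3\to\infty$. This is the usual condition for mere consistency of a kernel estimate of $p'$. If $\mathbb E|\eta|^a<\infty$, it suffices that $nh_n^{3+2/a}\to\infty$. So the common choice $h\asymp n^{-1/5}$ is admissible when $a>1$.

We also use a data-driven bandwidth. Let $\hat\pi$ be the fraction of observations with $|Y_i|>\sqrt n$, and let $\hat h$ be the largest power of two not exceeding $(\hat\pi+n^{-3/7})^{1/3}$.

## 4 Technical overview of results

The procedure minimizes $\mathcal I_n(g_f)$, where
$$\mathcal I_n(g)\triangleq H_n\big((\eta_i+g(X_i))_i\big)-H_n\big((\eta_i)_i\big).$$
The derivative of $\mathcal I_n$ at $g$ in a direction $u$ is $\frac1n\sum_is_i(e)u(X_i)$, with $e_i=\eta_i+g(X_i)$. We analyze it in two steps.

First, the $s_i$ are consistent for the score in mean square (Lemma 2). No rate is needed.

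Second, we condition on the residuals. This fixes every $s_i$ and leaves the $X_i$ independent. The price is the *backward* regression $\mathbb E[u(X)\mid\eta+g]$. It is of order $\sqrt{v(g)}$, because a nearly correct residual is nearly independent of the input (Lemma 3). The score error is therefore multiplied by $\sqrt{v(g)}+n^{-1/2}$, which makes it negligible.

Conditioning at the true parameter, and bounding a bias by a product of two errors, are familiar in semiparametric theory (van der Vaart, 1998, Chapter 25). Here we condition separately at every candidate. The resulting moment bounds on the gradient are combined by chaining.

Theorem 1 (Section 5.1) establishes adaptivity. Theorem 2 (Section 5.2) gives oracle inequalities, including one with no assumption on the noise law. Theorem 3 extends efficiency to growing dimension.

## 5 Analysis

### 5.1 Efficiency in Parametric Models

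**Assumption 3 (Model).** $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^D$ is compact, and $f^*=f_{\theta^*}$ for an interior point $\theta^*$. In addition:

- $\theta\mapsto f_\theta$ is Lipschitz in the supremum norm.
- On a neighborhood of $\theta^*$, each $\theta\mapsto f_\theta(x)$ has a continuous gradient $\dot f_\theta(x)$.
- $\operatorname{Var}(f_\theta-f^*)>0$ for $\theta\ne\theta^*$, and $\Sigma\triangleq\operatorname{Cov}(\dot f_{\theta^*})$ is nonsingular.

**Theorem 1 (Adaptivity).** Suppose Assumptions 1–3 hold. Use either entropy estimate, with an admissible bandwidth or with $\hat h$. Then every minimizer $\hat\theta$ satisfies
$$\hat\theta-\theta^*=(J\Sigma)^{-1}P_n\big[\psi(\eta)(\dot f_{\theta^*}-\mathbb E\dot f_{\theta^*})\big]+o_P(n^{-1/2}).$$
Hence $\sqrt n(\hat\theta-\theta^*)\Rightarrow N(0,(J\Sigma)^{-1})$. Moreover, $2n$ times the decrease in estimated entropy from $\theta^*$ to $\hat\theta$ converges in law to $\chi^2_D$.

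If $p$ is even, the same holds for the symmetrized procedure. The centering is then omitted, and $\operatorname{Var}$ and $\operatorname{Cov}$ in Assumption 3 are replaced by uncentered second moments.

The limiting covariance is the information bound when $p$ is known up to a shift. In the symmetrized case it is the bound when $p$ is completely known.

The proof rests on three lemmas. Call $\phi\in C_c^\infty(\mathbb R)$ a **$\delta$-score** for $g$ if $\int(\phi-\psi_g)^2r_g<\delta^2$. The first lemma is proved in Appendix A.

**Lemma 2 (The gradient estimates the score).** Let $0<\delta\le1$.

(i) There is a finite set of functions containing a $\delta$-score for every perturbation. A $\delta$-score for $0$ is also one for every $g$ with $\|g\|_\infty$ small enough.

(ii) Let $\phi$ be a $\delta$-score for $g$, and let $e_i=\eta_i+g(X_i)$. If $h$ and $\tau_n(h)$ are at most $c_{\delta,\phi}$, then for $2\le m\le\delta^2nh^2$,
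$$\Big\|\Big(\frac1n\sum_i\big(s_i(e)-\phi(e_i)\big)^2\Big)^{1/2}\Big\|_{2m}\le C\delta .$$

The next lemma takes the place of sample splitting.

**Lemma 3 (Decoupling through the residuals).** Let $g$ be a perturbation and $e_i=\eta_i+g(X_i)$. Let $a_1,\dots,a_n$ be any functions of $(e_1,\dots,e_n)$, and put $\hat a^2=\frac1n\sum a_i^2$. For every bounded centered $u$,
$$\Big\|\frac1n\sum_ia_iu(X_i)\Big\|_m\le C\|\hat a\|_{2m}\|u\|_\infty\Big(\sqrt{v(g)}+\sqrt{m/n}\Big).$$

*Proof.* Given the residuals, the $X_i$ are independent. The conditional law of $X_i$ has density $\lambda(\cdot,e_i)$ with respect to $P_X$, where $\lambda(x,y)=p(y-g(x))/r_g(y)$. So $u(X_i)$ has conditional mean $\bar u(e_i)$, where
$$\bar u(y)=\int u\,(\lambda(\cdot,y)-1)\,dP_X .$$
By Cauchy–Schwarz, $\bar u^2\le4\|u\|_\infty^2\int(\sqrt\lambda-1)^2dP_X$. Convexity of the squared Hellinger distance then gives
$$\mathbb E\bar u(e_1)^2\le4\|u\|_\infty^2\,\mathbb E\,d_p\big(g(X)-g(X')\big)^2\le2J\|u\|_\infty^2v(g).$$
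Now decompose
$$\frac1n\sum a_iu(X_i)=\frac1n\sum a_i\bar u(e_i)+\frac1n\sum a_i\big(u(X_i)-\bar u(e_i)\big).\tag{4}$$
The first term is at most $\hat a\,(P_n\bar u^2)^{1/2}$ in absolute value. By (F1), $\|P_n\bar u^2\|_m\le C\|u\|_\infty^2(v(g)+m/n)$, and Hölder's inequality gives the required bound. For the second term, Hoeffding's bound applied conditionally gives $C\|\hat a\|_m\|u\|_\infty\sqrt{m/n}$. ∎

**Lemma 4 (From gradients to values).** Let $n\ge4$. Let $Z$ be a continuously differentiable process on $\{|\theta|\le\varrho\}\subset\mathbb R^D$, with $\varrho\le1$ and $Z(0)=0$. Suppose
$$\|\alpha^\top\nabla Z(\theta)\|_m\le\delta\big(|\theta|+\sqrt{m/n}\big)$$
for all such $\theta$, all unit vectors $\alpha$, and $2D\le m\le2D+\log_2n$. Then, with probability at least $1-C\delta$ for an absolute $C$,
$$|Z(\theta)|\le4\sqrt\delta\,(|\theta|^2+D/n)\qquad\text{for all }|\theta|\le\varrho .$$

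*Proof.* For integers $0\le j\le\log_2n$, put $\varrho_j=2^j\sqrt{D/n}$ and $m_j=2D+j$. Note that $\sqrt{m_j/n}\le2\varrho_j$. Let $Z_j$ be the supremum of $|Z|$ over $|\theta|\le\min(\varrho,\varrho_j)$.

Integrating the gradient along segments and applying (F3) gives $\|Z_j\|_{m_j}\le C\delta\varrho_j^2$. Hence $\mathbb P(Z_j>\sqrt\delta\varrho_j^2)\le(C\sqrt\delta)^{2D+j}$. Summing over $j$ proves the claim for small $\delta$. Otherwise it holds by enlarging $C$. ∎

#### Proof of Theorem 1

Take $\theta^*=0$, and first let $h$ be deterministic. Write $g_\theta=g_{f_\theta}$ and $u_\theta=\dot f_\theta-\mathbb E\dot f_\theta$.

*Consistency.* For a perturbation $g$, let $e^t_i=\eta_i+tg(X_i)$. Then
$$\mathcal I_n(g)=\int_0^1\frac1n\sum_is_i(e^t)\,g(X_i)\,dt .$$
Let $\phi_t$ be the first $\delta$-score for $tg$ in the finite list of Lemma 2(i). By (1),
$$
\begin{aligned}
\mathcal I_n(g)-\mathcal I(g)=\int_0^1\Big\{&\frac1n\sum_i\big(s_i(e^t)-\phi_t(e_i^t)\big)g(X_i)\\
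&+(P_n-\mathbb E)\big[\phi_t(\eta+tg)g\big]+\mathbb E\big[(\phi_t-\psi_{tg})(\eta+tg)\,g\big]\Big\}dt .
\end{aligned}\tag{5}
$$
By Cauchy–Schwarz and Lemma 2, the first and third terms have $L_2$ norm at most $C\delta$ for large $n$. The second has norm at most $C_\delta n^{-1/2}$. Thus $\mathcal I_n(g)\to\mathcal I(g)$ in probability.

Lemma 2 with $\delta=1$ also bounds $\|(\frac1n\sum s_i^2)^{1/2}\|_{2D}$ uniformly over perturbations. Integrating along the segment from $g_\theta$ to $g_{\theta'}$ gives
$$\|\mathcal I_n(g_\theta)-\mathcal I_n(g_{\theta'})\|_{2D}\le C|\theta-\theta'| .$$
By (F3), the convergence is therefore uniform on $\Theta$. Since $\mathcal I_n(g_{\hat\theta})\le0$, inequality (2) gives $v(g_{\hat\theta})\to0$ in probability. By compactness and identifiability, $\hat\theta\to0$ in probability.

*Local expansion.* Fix a small $\delta$ and a $\delta$-score $\phi$ for $0$. It is a $\delta$-score for $g_\theta$ when $|\theta|$ is small. Put
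$$\xi_n=P_n[\psi(\eta)u_0],\qquad\xi_n^\phi=P_n[\phi(\eta)u_0],\qquad Z(\theta)=\mathcal I_n(g_\theta)+\theta^\top\xi_n^\phi-\tfrac J2\theta^\top\Sigma\theta .$$
With $e_i=\eta_i+g_\theta(X_i)$ and $F_\theta=\phi(\eta+g_\theta)u_\theta-\phi(\eta)u_0$, we have
$$-\nabla Z(\theta)=\frac1n\sum_i\big(s_i(e)-\phi(e_i)\big)u_\theta(X_i)+(P_n-\mathbb E)F_\theta+\big(\mathbb EF_\theta+J\Sigma\theta\big).\tag{6}$$

Let $2D\le m\le2D+\log_2n$. Admissibility implies $nh^2\ge n^{1/3}$ eventually, so Lemma 2 applies. For large $n$, and $\theta$ in a sufficiently small fixed ball, the three terms of (6) are bounded as follows.

- By Lemmas 2 and 3, the first has $L_m$ norm at most $C\delta(|\theta|+\sqrt{m/n})$.
- We have $|F_\theta|\le C_\phi$, and $\|F_\theta\|_2\to0$ as $\theta\to0$. By (F1), the second has norm at most $\delta\sqrt{m/n}$.
- A Taylor expansion of $\phi$ and independence give $\mathbb EF_\theta=-\mathbb E\phi'(\eta)\,\Sigma\theta+o(|\theta|)$. Also $\mathbb E\phi'(\eta)=\mathbb E[\phi(\eta)\psi(\eta)]$, which is within $\delta\sqrt J$ of $J$. So the third is at most $C\delta|\theta|$.

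Apply Lemma 4, and note that $\mathbb E|\xi_n^\phi-\xi_n|^2\le C\delta^2/n$. With probability at least $1-C\delta$, throughout the ball,
$$\big|\mathcal I_n(g_\theta)+\theta^\top\xi_n-\tfrac J2\theta^\top\Sigma\theta\big|\le C\sqrt\delta\,(|\theta|^2+D/n).\tag{7}$$

*Conclusion.* Let $\tilde\theta=(J\Sigma)^{-1}\xi_n=O_P(n^{-1/2})$. Both $\hat\theta$ and $\tilde\theta$ lie in the ball with probability tending to one. Then $\mathcal I_n(g_{\hat\theta})\le\mathcal I_n(g_{\tilde\theta})$ and (7) give
$$|\hat\theta-\tilde\theta|^2\le C\sqrt\delta\,\big(|\hat\theta-\tilde\theta|^2+|\tilde\theta|^2+D/n\big).\tag{8}$$
Since $\delta$ is arbitrary, $\hat\theta=\tilde\theta+o_P(n^{-1/2})$. Substituting in (7) gives
$$-2n\mathcal I_n(g_{\hat\theta})=n\,\xi_n^\top(J\Sigma)^{-1}\xi_n+o_P(1).$$
Both limit laws follow from $\sqrt n\,\xi_n\Rightarrow N(0,J\Sigma)$.

*The data-driven bandwidth.* Let $\pi_n=\mathbb P(|Y|>\sqrt n)$ and $h_n^3=\pi_n+n^{-3/7}$. Taking $R=\sqrt n+B$ shows that every sequence comparable to $h_n$ is admissible. By Chebyshev's inequality, $(\hat\pi+n^{-3/7})/h_n^3\to1$ in probability. So, with probability tending to one, $\hat h$ equals one of three deterministic admissible bandwidths. The two expansions hold for each of them, with the same $\xi_n$.

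*The symmetrized procedure.* Let $\sigma_i$ be independent random signs. The criterion is unchanged if each residual is multiplied by $\sigma_i$. We may therefore work with input $(X,\sigma)$, regression functions $\sigma f_\theta(X)$ and noise $\sigma\eta$. This noise has density $p$ and is independent of $(X,\sigma)$.

The new regression functions are already centered, so translation invariance is not needed. All the densities $r_g$ that occur are even, and Appendix A proves Lemma 2 for this case too. The rest of the proof is unchanged. ∎

### 5.2 Nonparametric Classes

Rich classes contain perturbations with $\|g\|_\infty$ much larger than $\|g\|_2$, and Lemma 3 is too coarse for these. We can sharpen it under the following condition.

**Assumption 4 (Shifts).** $p>0$, and $\int(p(y-t)-p(y))^2/p(y)\,dy\le Ct^2$ for $|t|\le8B$.

This holds for Gaussian noise, and for every density with Lipschitz logarithm, such as the Laplace, Student and Cauchy densities. It is preserved under finite mixtures.

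Put $A\triangleq h^{-1}+\sup_{e,i}|s_i(e)|$. Appendix B shows that $A\le C/h$ for the logistic kernel, and $A\le C\sqrt{\log n}/h$ for the Gaussian kernel. Let $N$ be the size of a smallest $1/n$-net of $\mathcal F$ in the supremum norm, with net points in $\mathcal F$.

**Theorem 2 (Oracle inequality).** Consider either of the following settings.

(a) Assumptions 1, 2 and 4 hold, either entropy estimate is used, and $h$ and $\tau_n(h)$ are at most a constant $c(p,K,B)$.

(b) The law of $\eta$ is arbitrary, and the integral estimate is used with the logistic kernel and any fixed $h>0$.

Then for every $x\ge2$, with probability at least $1-2e^{-x}$,
$$\operatorname{Var}(\hat f-f^*)\le C\Big\{\inf_{f\in\mathcal F}\operatorname{Var}(f-f^*)+A^2\,\frac{\log N+x}n\Big\}.$$
The variances are over $X$. The constant depends only on the noise law, $K$ and $B$, and in (b) also on $h$.

The bound has no smoothing-bias term, so $h$ may be held fixed. For example, let $f^*$ lie in an $s$-Hölder ball on $[0,1]^d$, and use the logistic kernel. A net of that ball at radius $n^{-s/(2s+d)}$ has log-cardinality $O(n^{d/(2s+d)})$. Taking it as $\mathcal F$ gives the usual minimax rate $n^{-2s/(2s+d)}$. The sparse ReLU networks of Schmidt-Hieber (2020) have the same approximation error and, up to logarithms, the same metric entropy. They give the same rate up to logarithms.

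**Theorem 3 (Efficiency on sieves).** Suppose Assumptions 1, 2 and 4 hold, $h$ is admissible, and $\|f^*\|_\infty<B$. Let $V_n$ be a linear space of dimension $D+1\ge2$ that contains the constants, with $\|w\|_\infty\le\Lambda\|w\|_2$ on $V_n$. Here $D$ and $\Lambda$ may depend on $n$. Let $f_n$ be the $L_2(P_X)$ projection of $f^*$ on $V_n$, and suppose
$$\|f_n-f^*\|_\infty\to0,\qquad\|f_n-f^*\|_2^2=O(D/n),\qquad A^2\Lambda^2D\log n/n\to0 .$$
Take $\mathcal F=\{f\in V_n:\|f\|_\infty\le B\}$, and let $u=(u_1,\dots,u_D)$ be an orthonormal basis of the centered functions in $V_n$. Then, for either entropy estimate,
$$\operatorname{Var}\big(\hat f-f_n-J^{-1}P_n[\psi(\eta)u]^\top u\big)=o_P(D/n).$$

The leading random term has mean squared norm exactly $D/(nJ)$. Thus $1/J$ replaces the noise variance that appears for least squares. For instance, the theorem applies to piecewise polynomials when $s>d/2$, the design density is bounded above and below, $\eta$ has some finite moment, and $h=1/\log n$ with either of the two kernels above.

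**Lemma 5 (Decoupling in $L_2$).** In the setting of Lemma 3, suppose Assumption 4 holds. Then $\mathcal I(g)\le Cv(g)$ and $\|\bar u(e_1)\|_2\le C\|u\|_2\sqrt{v(g)}$. If also $|a_i|\le A$, $\|\hat a\|_{2m}\le\delta$ and $m\le\delta^2n/A^2$, then
$$\Big\|\frac1n\sum a_iu(X_i)\Big\|_m\le C\delta\|u\|_2\Big(\sqrt{v(g)}+\sqrt{\frac mn}\Big)+CA\|u\|_\infty\frac mn .$$

*Proof.* Let $k(y)^2=\int(\lambda(\cdot,y)-1)^2dP_X$. Convexity of the $\chi^2$ divergence and Assumption 4 give $\mathcal I(g)\le\mathbb Ek(e_1)^2\le Cv(g)$.

Put $\mu=\min(\|u\|_2k,\|u\|_\infty)$ and $\sigma=\|\mu(e_1)\|_2$, so that $\sigma\le C\|u\|_2\sqrt{v(g)}$. By Cauchy–Schwarz,
$$|\bar u|\le\mu,\qquad\mathbb E[u(X_i)^2\mid e_i]\le\|u\|_2^2+\|u\|_\infty\mu(e_i).$$

The first term of (4) is bounded by $U=\frac1n\sum|a_i|\mu(e_i)$, which vanishes if $\sigma=0$. Otherwise, split at the level $b=A\sigma/\delta$:
$$U\le\hat a\,\big(P_n\mu^2\mathbf 1_{\mu\le b}\big)^{1/2}+A\,P_n\mu\mathbf 1_{\mu>b}.$$
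By (F1),
$$\|U\|_m\le C\delta\Big(\sigma+b\sqrt{\frac mn}\Big)+CA\Big(\frac{\sigma^2}b+\|u\|_\infty\frac mn\Big)\le C\delta\sigma+CA\|u\|_\infty\frac mn .$$

The summands in the second term of (4) have average conditional variance at most $\hat a^2\|u\|_2^2+A\|u\|_\infty U$. By Bernstein's bound and $2\sqrt{xy}\le x+y$, the conditional $L_m$ norm of that term is at most
$$C\big(\hat a\|u\|_2\sqrt{m/n}+U+A\|u\|_\infty m/n\big).$$
Taking $L_m$ norms finishes the proof. ∎

#### Proof of Theorem 2

Put $m=\log N+x$. The loss is bounded, so we may assume that $A^2m/n$ is smaller than any prescribed constant. It suffices to find a function $\mathcal I$ and a constant $\kappa>0$ such that, for every perturbation,
$$\kappa v(g)\le\mathcal I(g)\le Cv(g),\qquad\|\mathcal I_n(g)-\mathcal I(g)\|_m\le\frac\kappa6v(g)+CA^2\frac mn.\tag{9}$$
Indeed, Markov's inequality and a union bound then show that, with probability at least $1-Ne^{-m}=1-e^{-x}$, every net point $f$ satisfies
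$$\frac\kappa2v(g_f)-CA^2\frac mn\le\mathcal I_n(g_f)\le Cv(g_f)+CA^2\frac mn .$$
Since $H_n$ is $A$-Lipschitz in the supremum norm, these bounds extend to all of $\mathcal F$ with a larger $C$. Comparing $\hat f$ with any $f\in\mathcal F$ proves the theorem.

*Setting (a).* The first part of (9) follows from Lemmas 1 and 5. For the second part use (5), and write $v=v(g)$.

- By Lemmas 2 and 5 with $u=g$, the first term has norm at most $C\delta v+CAm/n$.
- By (F1), the second has norm at most $\delta v+C_\delta m/n$.
- In the third, replace $g$ by $\mathbb E[g\mid\eta+tg]$, whose $L_2$ norm is at most $Cv$ by Lemma 5. This bounds the term by $C\delta v$.

A small fixed $\delta$ gives (9).

*Setting (b).* We condition on $\eta_1,\dots,\eta_n$, and apply Lemma 1 to their smoothed empirical distribution. Put
$$K_i(y)=K_h(y-\eta_i),\qquad k_i(y)=K_i(y-g(X_i)),\qquad q_0=\frac1n\sum K_i,\qquad q=\frac1n\sum k_i,$$
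and let $\bar q$ be the conditional mean of $q$. All these densities have $1/h$-Lipschitz logarithms. In particular $|k_i-K_i|\le C|g(X_i)|K_i$ and $\bar q\ge cq_0$.

Let $\mathcal I(g)$ now be the mutual information for the noise density $q_0$. It equals $H(\bar q)-H(q_0)$, so
$$\mathcal I_n(g)=\mathcal I(g)-\int(q-\bar q)\log\bar q-\int q\log(q/\bar q).\tag{10}$$

Choose $R_0$, and then $R_\delta\ge R_0$, so that the following event has probability at least $1-e^{-c_\delta n}$ for large $n$: at least half of the $\eta_i$ lie in $[-R_0,R_0]$, and at most $\delta n$ lie outside $[-R_\delta,R_\delta]$. We work on this event. Its complement has probability at most $e^{-x}$, because $m/n$ is small.

The density $q_0$ satisfies Assumption 4 with a fixed constant, so $\mathcal I(g)\le Cv$. Also $q_0\ge c$ on $[-8B,8B]$. Comparing distribution functions gives $d_{q_0}(t)\ge c|t|$ for $|t|\le8B$. By (2), $\mathcal I(g)\ge\kappa v$, with $\kappa$ independent of $\delta$.

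The middle term of (10) is an average of independent centered variables, each a $1/h$-Lipschitz function of $g(X_i)$. By (F1), its norm is at most $\delta v+C_\delta m/n$.

The last integral in (10) lies between $0$ and $CZ$, where $Z=\int(q-\bar q)^2/q_0$. We have $K_i\le C_\delta q_0$ when $|\eta_i|\le R_\delta$, and $K_i\le nq_0$ always. Hence
$$\mathbb EZ\le\frac{Cv}{n^2}\sum_i\int\frac{K_i^2}{q_0}\le Cv\,(\delta+C_\delta/n).$$
Write $\sqrt Z=\int w(q-\bar q)$ with $\int w^2q_0\le1$. Resampling $X_i$ lowers $\sqrt Z$ by at most $\frac Cn(\int w^2K_i)^{1/2}$. The squares of these bounds sum to at most $C/n$, so (F2) applies to $Z$ with $a=C/n$. Thus $\|Z\|_m\le C(\mathbb EZ+m/n)$, and a small fixed $\delta$ again gives (9). ∎

#### Proof of Theorem 3

Up to a constant, $\hat f=f_n+\hat\theta^\top u$. Put $g_\theta=f^*-f_n-\theta^\top u$, so that $v(g_\theta)=|\theta|^2+O(D/n)$.

Since $\log N\le CD\log n$, Theorem 2(a) gives $|\hat\theta|=O_P(A\sqrt{D\log n/n})$. Choose $\varrho_n$ of larger order than this bound, with $\Lambda\varrho_n\to0$. On the ball $|\theta|\le\varrho_n$, we have $\|g_\theta\|_\infty\to0$ uniformly. For large $n$, all these parameters are therefore feasible, and a $\delta$-score $\phi$ for $0$ is a $\delta$-score for every $g_\theta$.

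Define $Z$ as in the proof of Theorem 1, with $u_\theta=u$ and $\Sigma$ the identity, and subtract its value at $0$. Identity (6) still holds. Take its inner product with a unit vector $\alpha$, noting that $\|\alpha^\top u\|_2=1$ and $\|\alpha^\top u\|_\infty\le\Lambda$. For $2D\le m\le2D+\log_2n$ we have $A\Lambda\sqrt{m/n}\to0$, and the three terms are bounded as follows.

- By Lemmas 2 and 5, the first has norm at most $C\delta(|\theta|+\sqrt{m/n})$.
- We have $\|\alpha^\top F_\theta\|_2\le C_\phi\|g_\theta\|_\infty$ and $\|\alpha^\top F_\theta\|_\infty\le C_\phi\Lambda$. So the second has norm $o(\sqrt{m/n})$.
- Since $\mathbb E[g_\theta u]=-\theta$, the third is at most $C\delta|\theta|+C_\phi\|g_\theta\|_\infty\|g_\theta\|_2$.

Thus Lemma 4 applies. Also $\mathbb E|\xi_n^\phi-\xi_n|^2\le\delta^2D/n$ and $\mathbb E|\xi_n|^2=JD/n$. We obtain (8) with $\tilde\theta=\xi_n/J$ and constants independent of $D$. Letting $\delta\to0$ gives $|\hat\theta-\tilde\theta|^2=o_P(D/n)$. ∎

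## 6 Final Remarks

Direct minimization of residual entropy is adaptive under the same condition on the noise as the classical one-step constructions. The proof of Theorem 1 uses only translation invariance, differentiability and Lemma 2(ii). It therefore applies to any other entropy estimate with these properties.

We do not treat the dependent-data part of the questions of Kengne and Wade. In an autoregression the residuals essentially determine the inputs, so Lemma 3 would need a replacement. We also assume bounded regression functions, and do not address the computation of a global minimizer. Finally, we do not know whether Assumption 4 can be dropped from Theorems 2(a) and 3.

## A Omitted Proofs: Section 5.1

For $a,r\ge0$, put $\Gamma(a,r)\triangleq a^2/(r+a)$, with $\Gamma(0,0)=0$. This function is increasing and convex in $a$, and
$$\Gamma(a,r)\le\min(a,a^2/r),\qquad\Gamma(a+a',r)\le2\Gamma(a,r)+2\Gamma(a',r).$$

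**Lemma 6 (Continuity of residual densities).** Let $G$ range over the laws on $[-4B,4B]$, and let $\rho=\sqrt{p*G}$. The map $G\mapsto\rho$ is continuous from the weak topology to $W^{1,2}$. With $\rho^{[t]}=\rho(\cdot+t)-\rho$, the function
$$\omega(t)\triangleq\sup_G\ t^{-2}\int\Big\{(\rho^{[t]}-t\rho')^2+\Gamma\big((\rho^{[t]})^2,\rho^2\big)\Big\}$$
is bounded and tends to $0$ as $t\to0$.

*Proof.* Let $j=(p'^2/p)\mathbf 1_{p>0}$. Cauchy–Schwarz gives $4\rho'^2\le j*G$.

If $G_k\to G$ weakly, the convolutions of $p$, $p'$ and $j$ with $G_k$ converge in $L_1$, hence almost everywhere along subsequences. So $\rho_k\to\rho$ in $L_2$, and along these subsequences $\rho_k'\to\rho'$ almost everywhere on $\{\rho>0\}$. On $\{\rho=0\}$ we have $j*G=0$, so $\rho_k'\to0=\rho'$ almost everywhere there. Dominated convergence, with the $L_1$-convergent majorants $j*G_k$, gives $\rho_k'\to\rho'$ in $L_2$.

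Boundedness of $\omega$ follows from $\int(\rho^{[t]})^2\le t^2J/4$. For the limit, by compactness it suffices to consider $G_k\to G$ and $t_k\to0$. Put $z_k=\rho_k^{[t_k]}$. Then $z_k/t_k\to\rho'$ in $L_2$, which handles the first integrand.

The second, divided by $t_k^2$, equals $(z_k/t_k)^2\cdot z_k^2/(\rho_k^2+z_k^2)$. The last factor is at most one and tends to zero on $\{\rho>0\}$. Since $\rho'=0$ almost everywhere off that set, the integral tends to zero. ∎

The next lemma is deterministic. It compares $Q$, near each point $y$, with the affine function
$$\nu_y(z)\triangleq r(y)\big(1-\phi(y)(z-y)\big).$$
Let $\mathcal W$ be the set of Lipschitz functions $w$ with $|w|\le L$ and $|w'|\le L$. Write $w_y(z)=h^{-1}w((z-y)/h)$.

**Lemma 7.** Let $Q$ be an empirical measure and $r$ a density. Suppose $|\phi|,|\phi'|\le M$, where $1\le M\le1/(4h)$. Let $\Delta$ be a measurable function with
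$$\Delta(y)\ge\sup_{w\in\mathcal W}\Big|\int w_y\,(dQ-\nu_y\,dz)\Big|.$$
Then both functions in (3) satisfy
$$\int(S_Q-\phi)^2dQ\le Ch^{-2}\int\Gamma(\Delta,r)\,dy+CM^4h^2 .$$

*Proof.* Put $\mu=Q*L_h$, $\epsilon=\Delta/(r+\Delta)$ and $\zeta=q'/q+\phi$. Testing with $w=L$ gives $0<\mu\le2r+\Delta$. Hence
$$\mu\epsilon^2\le2\Gamma(\Delta,r).\tag{11}$$
On an interval $U$ of length $2h$ we have $q\ge cQ(U)/h$. Therefore
$$\int_UdQ/q\le Ch.\tag{12}$$

*A pointwise bound.* Fix $y$, and let $|z-y|\le h$. Bounded translates of $K$ and $K'$ are bounded multiples of elements of $\mathcal W$, and $K_h*\nu_y=\nu_y$. Thus
$$|q(z)-\nu_y(z)|\le C\Delta(y),\qquad|q'(z)+r(y)\phi(y)|\le C\Delta(y)/h .$$
Call $y$ *good* if $\epsilon(y)\le c_0$, for a small constant $c_0$. For good $y$, these bounds give $q(z)\ge r(y)/2$ and $|\zeta(z)|\le C\epsilon(y)/h+CM^2h$.

For the other $y$, use $q\le C\mu$ and the Cauchy–Schwarz bound $q'^2/q\le Ch^{-2}\mu$. Since $\mu(z)\le C\mu(y)$, in both cases
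$$q(z)\zeta(z)^2\le W(y)\triangleq C\mu(y)\big(h^{-2}\epsilon(y)^2+M^4h^2\big).\tag{13}$$
By (11) and $\int\mu=2$, the integral $\int W$ satisfies the bound in the lemma.

*Integral estimate.* Jensen's inequality gives $\int(S_Q-K_h*\phi)^2dQ\le\int q\zeta^2\le\int W$. Also $|K_h*\phi-\phi|\le CMh$.

*Resubstitution estimate.* Since $\int K'=0$, we have $S_Q-\phi=-\zeta+E$, where
$$E(x)=\int K_h'(z-x)\Big(\frac{Q(dz)}{q(z)}-dz\Big).$$
By (12) and (13),
$$\int\zeta^2dQ=\frac1{2h}\int\!\!\int_{|z-y|\le h}\zeta^2\,dQ\,dy\le C\int W .$$

To bound $E$, we claim that every $w\in\mathcal W$ supported in $[-1,1]$ satisfies
$$\Big|\int w_y\,(dQ/q-dz)\Big|\le C\epsilon(y).\tag{14}$$
If $y$ is not good, this follows from (12). If $y$ is good, replacing $q$ by $\nu_y$ costs at most $C\epsilon(y)$, again by (12). What remains is $\int(w_y/\nu_y)(dQ-\nu_ydz)$. This is at most $C\Delta(y)/r(y)$ in absolute value, because $t\mapsto w(t)/(1-h\phi(y)t)$ is a bounded multiple of an element of $\mathcal W$. The claim follows.

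Let $\chi$ be the triangular density on $[-1,1]$, and insert $1=\int\chi_h(z-y)\,dy$ in the definition of $E$. The function $z\mapsto K_h'(z-x)\chi_h(z-y)$ has the form $Ch^{-1}L_h(x-y)w_y(z)$, with $w$ as in (14). Hence $|E|\le Ch^{-1}L_h*\epsilon$. By Cauchy–Schwarz, $\int E^2dQ\le Ch^{-2}\int\mu\epsilon^2$, and (11) finishes the proof. ∎

#### Proof of Lemma 2

Let $r=r_g$ and $\rho=\sqrt r$. Then $\int(\phi-\psi_g)^2r=\int(\phi\rho+2\rho')^2$, which is continuous in the law $G$ of $g$ by Lemma 6. The open sets on which it is smaller than $\delta^2$ cover the compact set of laws, because $C_c^\infty$ is dense in each $L_2(r)$. This proves (i).

For (ii), apply Lemma 7 with $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1(y)=\sup_{w\in\mathcal W}\Big|\int w_y(dQ-r\,dz)\Big|,\qquad\Delta_2(y)=\int L_h(z-y)\,|r(z)-\nu_y(z)|\,dz .$$
Let $\bar r=r*L_h$. Since $\bar r\le2r+\Delta_2$,
$$\Gamma(\Delta,r)\le4\Gamma(\Delta_1,\bar r)+2\Gamma(\Delta_2,r).$$

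*The deterministic term.* With all functions on the right evaluated at $y$,
$$r(y+t)-\nu_y(y+t)=\rho\,(2\rho^{[t]}+t\phi\rho)+(\rho^{[t]})^2 .$$
Jensen's inequality and the properties of $\Gamma$ give
$$h^{-2}\int\Gamma(\Delta_2,r)\le C\int t^2L(t)\big(\delta^2+\omega(ht)\big)dt .$$
By Lemma 6, this is at most $C\delta^2$ for small $h$, uniformly in $g$.

*The random term.* Let $T=\int\Gamma(\Delta_1,\bar r)$, and let $U_{y,t}$ be the interval between $y$ and $y+ht$. Integrating by parts on each side of $y$ gives, almost surely,
$$\Delta_1(y)\le h^{-1}\int L(t)\,\Big|Q(U_{y,t})-\int_{U_{y,t}}r\Big|\,dt .$$
The binomial variance bound then gives $\mathbb E\Delta_1^2\le2\bar r/(nh)$. Also $\mathbb E\Delta_1\le2\bar r$. Splitting the integral at $|y|=R+4B+1$ and optimizing over $R$, we obtain
$$\mathbb ET\le2\int\min\Big(\bar r,\frac1{nh}\Big)\le C\big(h^2\tau_n(h)+e^{-1/h}\big).$$

Put $\beta=2\Delta_1/(\bar r+\Delta_1)$, which bounds the derivative of $\Gamma(\cdot,\bar r)$ at $\Delta_1$. By convexity, replacing $e_i$ by $e_i'$ lowers $T$ by at most
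$$\frac1n\int\beta(y)\big(L_h(e_i-y)+L_h(e_i'-y)\big)dy .$$
Cauchy–Schwarz and $Q*L_h\le\bar r+\Delta_1$ now give
$$\sum_i\mathbb E'(T-T_i')_+^2\le\frac4n\int\beta^2(2\bar r+\Delta_1)\le\frac{32\,T}n .$$
By (F2),
$$h^{-2}\|T\|_m\le C\Big(\tau_n(h)+h^{-2}e^{-1/h}+\frac m{nh^2}\Big)\le C\delta^2,$$
provided $c_{\delta,\phi}$ is small enough. Together with Lemma 7, this proves (ii).

*The symmetrized criterion.* Here $r$ is even. Let $\check Q$ be the empirical measure of the $-e_i$, and let $Q^s=(Q+\check Q)/2$. The function $S_{Q^s}$ is odd, so $s_i=S_{Q^s}(e_i)$. Hence
$$\frac1n\sum(s_i-\phi(e_i))^2\le2\int(S_{Q^s}-\phi)^2dQ^s .$$
Both $Q$ and $\check Q$ are empirical measures of i.i.d. samples from $r$. By convexity, the quantity $T$ for $Q^s$ is at most the average of those for $Q$ and $\check Q$. The same bound follows. ∎

## B Omitted Proofs: Section 5.2

We verify the bounds on $A$. Summing (12) over consecutive intervals shows that the last integral in (3) is at most $C/h$ in absolute value. For the logistic kernel, $|K'|\le K$, so $|q'/q|\le1/h$ and $A\le C/h$.

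For the Gaussian kernel, fix $y$, put $t_j=(y-e_j)/h$, and let $w_j$ be the probability weights proportional to $\exp(-t_j^2/2)$. By Jensen's inequality, for every $i$,
$$\exp\Big(\frac12\sum_jw_jt_j^2\Big)\le\sum_jw_j\exp(t_j^2/2)\le n\exp(t_i^2/2).$$
Therefore
$$h\,\Big|\frac{q'(y)}{q(y)}\Big|=\Big|\sum_jw_jt_j\Big|\le|t_i|+\sqrt{2\log n}.$$
Substituting in either formula of (3) gives $A\le C\sqrt{\log n}/h$ for $n\ge2$. ∎
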